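# Estimation of the stationary distribution for steered diffusion: efficiency and critical dimension

Claude

*Autonomous unpublished manuscript*

An ergodic diffusion in $\mathbb R^d$, with unit diffusion coefficient and unknown Lipschitz gradient trend, is observed on $[0,T]$. The observer may add to the trend an adapted control of any size, and has to estimate at one point the stationary distribution function of the uncontrolled process. We give a local minimax bound over all controls and estimators, in terms of a Kantorovich distance, and attain it under a moment condition. We then ask whether the risk can be made free of the Lipschitz constant $L$ of the trend, when a stationary moment of order $q>2$ is bounded. If $d\le2$, a control that depends on $L$ attains the bound uniformly in $L$. If $d\ge3$, then for every $T$ the minimax risk tends, as $L\to\infty$, to that of the constant estimator $1/2$.

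*Keywords:* controlled diffusion; Kantorovich distance; minimax bound; optimal design.

## 1. Introduction

Kutoyants (1997) found the local minimax bound for estimating the stationary distribution function $F(x)$ of a scalar ergodic diffusion, and showed that the empirical distribution function (EDF) attains it. The stationary density has two roles in that bound: it defines the quantity to be estimated, and it decides where the process is observed. We separate these roles by letting the observer steer the process, while the target remains the distribution function of the unsteered process.

Two questions arise. What is the bound now? And can the risk be made small for all trends at once, as it is for all distributions in the theory of Dvoretzky *et al.* (1956) for independent observations? Without steering it cannot, because the process may never visit a well that carries most of the stationary mass.

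For passive observation, efficiency bounds have been extended to the uniform norm by Negri (1998), to moments by Kutoyants and Yoshida (2007), and to several dimensions by Nickl and Ray (2020). Christensen *et al.* (2021) estimate the invariant law in order to control the process, which is the reverse of our purpose.

The closest work is that of Chak *et al.* (2023). For a *known* trend they minimize, over biasing potentials, the variance of a reweighted time average. Their explicit minimum for $d=1$ is, up to normalization, the constant $\Lambda^2$ below. That optimal design for one linear functional is an $L^1$ problem goes back to Elfving (1952), and the link between optimal conductivity and optimal transport is treated by Bouchitté and Buttazzo (2001). Armstrong (2022) gives efficiency bounds over adaptive designs in discrete time. Theorems 1 and 2 carry these ideas to an unknown trend and arbitrary controls. For Theorems 3 and 4, which are the main results, we know of no earlier counterpart.

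The observed process is the solution in $\mathbb R^d$ of

$$dX_t=\{S(X_t)+u_t\}\,dt+dW_t,\qquad X_0=x_0,\quad 0\le t\le T. \tag{1}$$

The unknown trend belongs to the class $\Theta$ of globally Lipschitz functions

$$S=\tfrac12\nabla\phi,\qquad \phi=\log f,$$

where $f$ is a positive probability density. If $u\equiv0$, the process is ergodic and its stationary law $\mathbf P^*$ has density $f$. For $d=1$ the gradient form is no restriction. Let $\xi$ have the law $\mathbf P^*$, and let $\Theta(L,q,M)$ be the set of $S\in\Theta$ such that

$$|S(0)|\le L,\qquad |S(y)-S(y')|\le L|y-y'|,\qquad \mathbf E|\xi|^q\le M .$$

We fix $x\in\mathbb R^d$, denote by $\chi$ the indicator of $\{y:y_1\le x_1,\dots,y_d\le x_d\}$, and estimate $F(x)=\mathbf E\chi(\xi)$.

A *control* $u$ is a progressively measurable functional of $X$ and of auxiliary random variables, which have a known law and are independent of $W$. We require only that $\int_0^T|u_t|\,dt<\infty$ and that, for each $S\in\Theta$, equation (1) has a weak solution whose joint law with the auxiliary variables is unique. A *strategy* is a control together with an estimator $F_T(x)$. For $p\ge1$ we put

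$$r_T(S)=T^{1/2}\{\mathbf E_S|F_T(x)-F(x)|^p\}^{1/p},\qquad m_p=(\mathbf E|\zeta|^p)^{1/p},$$

where $\zeta$ always denotes a standard normal variable.

For a signed measure $\nu$ of total mass zero, let $\|\nu\|$ be the supremum of $\int\psi\,d\nu$ over 1-Lipschitz functions $\psi$. By the Kantorovich–Rubinstein theorem (Villani 2003, Theorem 1.14), this is the least cost of transporting $\nu_-$ to $\nu_+$, with cost $|y-y'|$ per unit of mass. For a probability measure $\lambda$ write $\lambda(\chi)=\int\chi\,d\lambda$ and $\nu_\lambda=\{\chi-\lambda(\chi)\}\lambda$. Thus $\int\psi\,d\nu_\lambda$ is the covariance of $\chi$ and $\psi$ under $\lambda$. Our bound is

$$\Lambda(S)=2\|\nu_{\mathbf P^*}\|=2F(x)\{1-F(x)\}\,\big\|\mathbf P^*(\cdot\mid\chi=1)-\mathbf P^*(\cdot\mid\chi=0)\big\| .$$

For $d=1$ put $k(y)=F(y\wedge x)\{1-F(y\vee x)\}$. The covariance equals $-\int\psi'k\,dy$, so $\Lambda$ compares with the bound $I_*^{-1}$ of Kutoyants (1997) as follows:

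$$\Lambda(S)^2=\left\{\mathbf E\,\frac{2k(\xi)}{f(\xi)}\right\}^2<\mathbf E\left\{\frac{2k(\xi)}{f(\xi)}\right\}^2=I_*^{-1}.$$

The inequality is strict because $k$ has a corner at $x$ and $f$ does not. A barrier between two wells can make $I_*^{-1}$ arbitrarily large. By contrast, the Cauchy–Schwarz inequality gives, in every dimension,

$$\Lambda(S)^2\le\mathbf E|\xi|^2. \tag{2}$$

Section 2 shows that no strategy improves on $\Lambda$. Section 3 attains this bound on $\Theta(L,q,M)$ for fixed $L$ and $q\ge2d+4$. Section 4 shows that, for $q>2$ and controls that may depend on $L$, it can be attained uniformly in $L$ if and only if $d\le2$.

## 2. Lower bound

As in Kutoyants (1997), we look for the worst one-parameter family. Here the family has to be difficult wherever the observer takes the process, which leads to Lipschitz perturbations of $\phi$.

Let $U_\delta(S)$ be the set of trends $S+\nabla\psi$, where $\psi\in C^2$ is bounded by $\delta$ together with its derivatives of the first two orders.

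**Theorem 1.** *Let $S\in\Theta$, $\mathbf E|\xi|<\infty$ and $p\ge1$. Then, for every $\delta>0$,*

$$\liminf_{T\to\infty}\ \inf\ \sup_{S'\in U_\delta(S)}r_T(S')\ \ge\ m_p\Lambda(S),$$

*where the infimum is over all strategies.*

**Proof.** Let $\psi$ be smooth and compactly supported, with $|\nabla\psi|\le1$ and $c=2\int\psi\,d\nu_{\mathbf P^*}>0$. For small $h$ the trend $S_h=S+h\nabla\psi$ belongs to $U_\delta(S)$. Its stationary density is proportional to $fe^{2h\psi}$, so

$$F_h(x)=F(x)+ch+O(h^2).$$

Fix a strategy and take a solution of (1) with trend $S$. Add to the probability space an independent scalar Wiener process $W'$, and put

$$N_t=\int_0^t\nabla\psi(X_s)\cdot dW_s+\int_0^t\{1-|\nabla\psi(X_s)|^2\}^{1/2}\,dW'_s .$$

By Lévy's theorem, $N$ is a Wiener process whatever the control. Define $d\mathbf P_h=\exp(hN_T-h^2T/2)\,d\mathbf P_0$. By Girsanov's theorem and uniqueness in law, the observations have under $\mathbf P_h$ the law that corresponds to $S_h$.

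The variable $T^{-1/2}N_T$ is sufficient for the family $\{\mathbf P_h\}$, and for $h=vT^{-1/2}$ its law is $\mathcal N(v,1)$. We may regard $T^{1/2}\{F_T(x)-F(x)\}/c$ as an estimator of $v$. The inequalities of Jensen and Minkowski then give, uniformly over strategies,

$$\sup_{|v|\le b}r_T(S_{vT^{-1/2}})\ge c\,m_p(b)-O(T^{-1/2}).$$

Here $m_p(b)$ is the minimax $L^p$ error for estimating $v\in[-b,b]$ from one $\mathcal N(v,1)$ observation. It is classical that $m_p(b)\to m_p$ as $b\to\infty$ (Ibragimov and Khasminskii 1981, Chapter 2).

It remains to bring $c$ close to $\Lambda(S)$. Take any 1-Lipschitz function vanishing at $0$, truncate it at the levels $\pm(n-|y|)_+$, and mollify it. The resulting functions $\psi$ are of the required kind, and their covariances with $\chi$ converge to that of the original function by dominated convergence. □

**Definition.** A family of strategies is *efficient on* $\Theta'\subset\Theta$ if, for all $p\ge1$,

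$$\limsup_{T\to\infty}\ \sup_{S\in\Theta'}\{r_T(S)-m_p\Lambda(S)\}\le0 .$$

## 3. Efficient strategy

Let $\nu$ be a finitely supported signed measure of total mass zero. By a *measurement of $\nu$ of duration $t$* we mean an observation of

$$\int\phi\,d\nu+2\|\nu\|\,t^{-1/2}\zeta, \tag{3}$$

with $\zeta$ independent of the past. A *procedure* is a randomized rule that makes finitely many measurements, of total duration at most $T$, each chosen in the light of the earlier ones.

The next lemma realizes measurements by pulling the process along segments with a stiff spring. The device is familiar from thermodynamic integration and steered molecular dynamics (Kirkwood 1935; Park and Schulten 2004).

**Lemma 1.** *For every procedure and every $L$ there is a control with the following property. Whenever $|S(0)|$ and the Lipschitz constant of $S$ are at most $L$, the procedure can be run on statistics computed from (1), and the law of its outcome is changed by at most $e^{-T}$ in total variation.*

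**Proof.** An optimal transport plan gives a finite decomposition

$$\nu=\sum_ic_i(\delta_{y_i}-\delta_{y_i'}),\qquad c_i>0,\qquad \sum_ic_i|y_i-y_i'|=\|\nu\|.$$

Measure $\delta_{y_i}-\delta_{y_i'}$ for the time $tc_i|y_i-y_i'|/\|\nu\|$ and add the results with weights $c_i$. The sum has the law (3). It is therefore enough to treat elementary measurements, in which $\nu=\delta_y-\delta_{y'}$.

Count time from the start of such a measurement, and put

$$v=(y-y')/t,\qquad \gamma_s=y'+sv,\qquad u_s=v-\kappa(X_s-\gamma_s),\qquad 0\le s\le t .$$

The statistic is $2v\cdot\int_0^t(dX_s-u_s\,ds)$.

Consider the modified equation in which $S(X_s)$ is replaced by $S(\gamma_s)$. For that equation the statistic equals $\phi(y)-\phi(y')+2v\cdot W_t$, which has exactly the law (3). Moreover, $Y=X-\gamma$ solves $dY_s=\{S(\gamma_s)-\kappa Y_s\}\,ds+dW_s$. Given the past, it follows that

$$\mathbf E|Y_s|^2\le2e^{-2\kappa s}|Y_0|^2+2L^2(1+|y|+|y'|)^2\kappa^{-2}+d/(2\kappa).$$

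By Girsanov's theorem, the Kullback–Leibler divergence of the modified law from the true one is at most $\frac12L^2\int_0^t\mathbf E|Y_s|^2\,ds$. This tends to zero as $\kappa\to\infty$, at a rate known to the observer.

For the $i$th elementary measurement, choose $\kappa$ so that the conditional total variation distance is at most $2^{-i}e^{-T}$. Summing over $i$ proves the lemma. □

From now on we work with procedures. An event is *negligible* if its probability is $O(T^{-n})$ for every $n$, uniformly over the class considered. Every estimator will finally be projected onto $[0,1]$. This does not increase its error, and it ensures that neither negligible events nor the error in Lemma 1 affect the limit of $r_T$.

Let $Q=[-R,R]^d$, and let $\mu$ be the law of $\xi$ given $\xi\in Q$.

**Lemma 2.** *Let $q>1$. As $R\to\infty$, uniformly over all $S$ with $\mathbf E|\xi|^q\le M$,*

$$|\mu(\chi)-F(x)|\le MR^{-q},\qquad 2\|\nu_\mu\|\le\Lambda(S)+o(1). \tag{4}$$

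*If $\lambda$ and $\lambda'$ are probability measures on $Q$ at total variation distance $a$, then $\|\nu_\lambda-\nu_{\lambda'}\|\le CRa$, where $C$ depends only on $d$.*

**Proof.** The first inequality follows from $\mathbf P^*(Q^c)\le MR^{-q}$. For the other two we use the identity

$$2\int\psi\,d\nu_\lambda=\iint\{\chi(y)-\chi(y')\}\{\psi(y)-\psi(y')\}\,\lambda(dy)\lambda(dy').$$

For 1-Lipschitz $\psi$ the integrand is bounded by $|y-y'|$, which proves the last assertion. For $\lambda=\mathbf P^*$, Hölder's inequality shows that the complement of $Q\times Q$ contributes $O(R^{1-q})$. Hence $2\mathbf P^*(Q)^2\|\nu_\mu\|\le\Lambda(S)+O(R^{1-q})$. Since $\Lambda(S)\le2M^{1/q}$, this gives (4). □

**Theorem 2.** *In every dimension there is a family of strategies, not depending on $L$, $q$ or $M$, which is efficient on each class $\Theta(L,q,M)$ with $q\ge2d+4$.*

**Proof.** We describe a procedure, to be realized by Lemma 1 with $T$ in place of $L$. In this proof constants may depend on $L$. Put

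$$t_0=T/\log T,\qquad R=T^{1/(4d+7)}.$$

By (4), $\mu(\chi)-F(x)=o(T^{-1/2})$.

*Preliminary estimate.* Divide $Q$ into $N=O(R^{4d})$ cubes of side at most $R^{-3}$. For the centre $c$ of each cube, measure $\delta_c-\delta_0$ for the time $t_0/N$, and let $\tilde\phi$ equal the result throughout that cube. The standard deviations are

$$O(R^{2d+1}t_0^{-1/2})=O\{R^{-5/2}(\log T)^{1/2}\},$$

and $|\nabla\phi|=O(R)$ on $Q$. So, outside a negligible event, the function $\rho=\phi-\phi(0)-\tilde\phi$ is $O(R^{-2})$ uniformly on $Q$. We condition on such an outcome.

Let $\lambda$ be the probability measure on $Q$ with density proportional to $e^{\tilde\phi}$. It lies within $O(R^{-2})$ of $\mu$ in total variation, so Lemma 2 gives $2\|\nu_\lambda\|\le\Lambda(S)+o(1)$. We also have the exact identity

$$\mu(\chi)=\lambda(\chi)+\frac{A_1+A_2}{B},$$

where

$$A_1=\int\rho\,d\nu_\lambda,\qquad A_2=\int(e^\rho-1-\rho)\,d\nu_\lambda,\qquad B=\int e^\rho\,d\lambda .$$

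*Nonlinear terms.* Draw $n=\lceil t_0R^{-6}\rceil$ independent points $y_i$ from $\lambda$. Measure $\delta_{y_i}-\delta_0$ for the time $t_0/n$ and subtract $\tilde\phi(y_i)$. Given $y_i$, the result $Z_i$ is normal with mean $\rho(y_i)$ and known variance $v_i=O(R^{-4})$. With the usual lognormal correction, the estimators

$$\hat B=\frac1n\sum_ie^{Z_i-v_i/2},\qquad \hat A_2=\frac1n\sum_i\{\chi(y_i)-\lambda(\chi)\}\,(e^{Z_i-v_i/2}-1-Z_i)$$

are unbiased. In every $L^r$ their summands are $1+O(R^{-2})$ and $O(R^{-4})$, respectively. The Marcinkiewicz–Zygmund inequality gives, in every $L^r$,

$$\hat B-B=O(Rt_0^{-1/2}),\qquad \hat A_2-A_2=O(R^{-1}t_0^{-1/2})=o(T^{-1/2}).$$

*Linear term.* Move the mass of $\nu_\lambda$ to a fine grid in $Q$, obtaining a measure $\nu$ with $\|\nu-\nu_\lambda\|\le1/T$. Measure $\nu$ for the remaining time $T-2t_0$ and subtract $\int\tilde\phi\,d\nu_\lambda$. The result is

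$$\hat A_1=A_1+O(R/T)+2\|\nu\|(T-2t_0)^{-1/2}\zeta .$$

Put $\bar B=\max(\hat B,\frac12)$ and $F_T(x)=\lambda(\chi)+(\hat A_1+\hat A_2)/\bar B$. Then

$$F_T(x)-\mu(\chi)=\frac{\hat A_1-A_1+\hat A_2-A_2}{\bar B}+(A_1+A_2)\left(\frac1{\bar B}-\frac1B\right).$$

Here $1/\bar B\to1$ in every $L^r$. Since $A_1+A_2=O(R^{-2})$, the last term is $O(R^{-1}t_0^{-1/2})$. Therefore $T^{1/2}\{F_T(x)-F(x)\}=2\|\nu\|\zeta+o(1)$ in $L^p$, uniformly over the class. □

## 4. Risk free of the Lipschitz constant

The preliminary estimate above is useless when $L$ is very large compared with $T$. The stationary mass may then lie in any number of arbitrarily narrow and deep wells. In the plane the bound can nevertheless be attained.

**Theorem 3.** *Let $d\le2$. For each $T$ and $L$ there is a strategy such that, for all $q>2$, $M>0$ and $p\ge1$,*

$$\limsup_{T\to\infty}\ \sup_{L}\ \sup_{S\in\Theta(L,q,M)}\{r_T(S)-m_p\Lambda(S)\}\le0 .$$

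The proof finds the wells without estimating $\phi$ everywhere. We represent a sample from $\mu$ as the set of highest points of a random perturbation of $\phi$, using the Gumbel process of Maddison *et al.* (2014). We then search for these points by successive elimination, an idea used for discrete sampling by Chen and Ghahramani (2016). The new element is that the elimination runs through the spatial scales, from fine to coarse, and its total duration does not depend on the number of scales.

The dimension enters through the following lemma. A dyadic cube of *generation* $j$ is one of the $2^{jd}$ equal subcubes of $Q$. Fix an integer $J$, and let $\mathcal G$ be the lattice of centres of the cubes of generation $J$. For a dyadic cube $B$ of generation at most $J$, let $\pi_B$ be the uniform distribution on $\mathcal G\cap B$.

**Lemma 3.** *Let $d\le2$. Measure $\delta_y-\delta_{y'}$ for all pairs of neighbours in $\mathcal G$, with equal durations whose sum is $t_0$. For every dyadic cube $B$ of generation $j$, $1\le j\le J$, these data give a normal unbiased estimator $\hat\phi_B$ of $\int\phi\,d(\pi_B-\pi_Q)$ with variance at most $CjR^2/t_0$. The constant $C$ is absolute.*

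The variance is calculated in the Appendix. For $d=2$ this is the logarithmic growth familiar from the Gaussian free field, and (5) below is the usual union bound for its maximum (compare Bolthausen *et al.* 2001).

**Proof of Theorem 3.** No constant in this proof depends on $L$. We take $T$ large and put

$$t_0=\frac T{\log T},\qquad R=\frac{T^{1/4}}{(\log T)^3},\qquad \eta=Rt_0^{-1/2}\log T,\qquad K=\lceil T^7\rceil .$$

Let $j_0$ be the least integer with $2^{j_0/2}\ge4K$, and put $\varepsilon=4\eta j_0$. Then $\varepsilon$ is of exact order $T^{-1/4}(\log T)^{-1/2}$, and

$$\varepsilon^2=o(T^{-1/2}),\qquad R\varepsilon\to0,\qquad MR^{-q}=o(T^{-1/2}).$$

The oscillation of $\phi$ on $Q$ is at most $4L\sqrt d\,R(1+\sqrt d\,R)$. Choose $J>j_0$ so that $2\eta J$ exceeds this number.

*Step 1: averages over cubes.* Carry out the measurements of Lemma 3. Then

$$\Big|\hat\phi_B-\int\phi\,d(\pi_B-\pi_Q)\Big|\le\eta j\quad\text{for all $B$ of generation $j$, $1\le j\le J$}, \tag{5}$$

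except with probability at most $\sum_{j\ge1}2\cdot4^j\exp\{-cj(\log T)^2\}$, where $c>0$ is absolute. This is negligible whatever the value of $J$.

*Step 2: random scores.* The observer generates a Poisson process of points $(y,g)$ in $Q\times\mathbb R$ with intensity $dy\,e^{-g}dg$. The *score* of a point is the unknown number

$$s=g+\phi(y)-\int\phi\,d\pi_Q .$$

The pairs $(y,s)$ form a Poisson process with intensity $Z\mu(dy)\,e^{-s}ds$, for some constant $Z$. For the analysis only, number the points so that $s_1>s_2>\cdots$. Then $\Gamma_i=Ze^{-s_i}$ are the arrival times of a Poisson process of rate one. The $y_i$ are independent, have the law $\mu$, and are independent of the scores.

Let $\lambda_K$ be the empirical measure of $y_1,\dots,y_K$. Outside a negligible event,

$$|\Gamma_i/i-1|\le1/T\quad\text{for all } i\ge K/2, \tag{6}$$

$$\frac1K\sum_{i\le K}(s_i-s_K)=1+O(1/T),\qquad \frac1K\sum_{i\le K}\chi(y_i)(s_i-s_K)=\mu(\chi)+O(1/T), \tag{7}$$

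$$\|\nu_{\lambda_K}-\nu_\mu\|=O(R/T). \tag{8}$$

Relation (6) follows from Bernstein's inequality. So does (7), because the variables $s_i-s_K=\log(\Gamma_K/\Gamma_i)$, $i<K$, taken in random order, are independent and standard exponential.

For (8), divide $Q$ into $O(T^2)$ sets of diameter $O(R/T)$, on each of which $\chi$ is constant. By Hoeffding's inequality, outside a negligible event $\lambda_K$ and $\mu$ differ by at most $T^{-3}$ on each set. A 1-Lipschitz function vanishing at $0$ is $O(R)$ on $Q$, and lies within $O(R/T)$ of a function that is constant on each set. This gives (8).

From (6) we obtain

$$\#\{i:s_i\ge s_K-a\}\le2Ke^a,\qquad a\ge0, \tag{9}$$

$$\#\{i:|s_i-s_K|\le a\}\le CaK,\qquad 1/T\le a\le1/2. \tag{10}$$

These counts do not involve $\phi$.

*Step 3: elimination.* For $j=J,J-1,\dots,j_0$ we construct a set $\mathcal C_j$ of points, together with estimates of their scores. The set $\mathcal C_J$ consists of all the points, and the score of $(y,g)$ is estimated by $g$.

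Given $\mathcal C_{j+1}$, find the $K$th largest estimated score in it. Let $\mathcal C_j$ consist of the points of $\mathcal C_{j+1}$ whose estimated score is at least this value minus $4\eta(j+1)$. If $\mathcal C_j$ has more than $2^j$ points, stop and put $F_T(x)=\frac12$.

Otherwise take each $(y,g)\in\mathcal C_j$ in turn, and let $B$ be the cube of generation $j$ that contains $y$. Measure $\delta_y-\pi_B$ for the time $3^{-j}t_0$. The new estimate of the score is the sum of $g$, $\hat\phi_B$ and the result of this measurement.

The total duration of this step is at most $t_0\sum_{j\ge j_0}(2/3)^j\le t_0$. Since $\|\delta_y-\pi_B\|\le2\sqrt d\,R2^{-j}$, every measurement has standard deviation at most $6Rt_0^{-1/2}$. The probability that, for some $j$, a measurement made for $\mathcal C_j$ errs by more than $\eta j$ is therefore at most

$$\sum_{j\ge1}2^{j+1}\exp\{-j^2(\log T)^2/72\}.$$

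We discard this negligible event together with those of Steps 1 and 2.

We claim that the procedure does not stop early, that $\mathcal C_j$ contains the points $1,\dots,K$, and that the estimates on $\mathcal C_j$ err by at most $2\eta j$. For $j=J$ this follows from the choice of $J$. Suppose that it holds for $j+1$. Then the $K$th largest estimate in $\mathcal C_{j+1}$ lies within $2\eta(j+1)$ of $s_K$, so

$$\{1,\dots,K\}\subset\mathcal C_j\subset\{i:s_i\ge s_K-8\eta(j+1)\}.$$

For large $T$ we have $e^{8\eta}\le\sqrt2$, and (9) gives

$$\#\mathcal C_j\le2K\,2^{(j+1)/2}\le2^j .$$

The new errors are at most $2\eta j$ by (5). That bound holds for all cubes simultaneously, so it does not matter that $\mathcal C_j$ was selected with the help of the same data. This proves the claim.

Let $I$ consist of the $K$ points of $\mathcal C_{j_0}$ with the largest estimated scores. These estimates err by at most $\varepsilon/2$. Hence every point $i$ in the symmetric difference of $I$ and $\{1,\dots,K\}$ satisfies $|s_i-s_K|\le\varepsilon$. By (10), there are $O(\varepsilon K)$ such points.

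*Step 4: correction of the EDF.* Let $\lambda$ be the empirical measure of $\{y_i:i\in I\}$. It lies within $O(\varepsilon)$ of $\lambda_K$ in total variation. Lemma 2 and (8) therefore give

$$2\|\nu_\lambda\|\le\Lambda(S)+o(1). \tag{11}$$

Put $w_i=\{\chi(y_i)-\lambda(\chi)\}/K$. Since $\sum_{i\in I}w_i=0$, a constant may be subtracted from all the scores, and

$$\begin{aligned}
\sum_{i\in I}w_ig_i+\int\phi\,d\nu_\lambda&=\sum_{i\in I}w_i(s_i-s_K)\\
&=\sum_{i\le K}w_i(s_i-s_K)+O(\varepsilon^2)\\
&=\mu(\chi)-\lambda(\chi)+O(\varepsilon^2).
\end{aligned}\tag{12}$$

The second equality holds because the two sums differ in $O(\varepsilon K)$ terms, each at most $\varepsilon/K$ in absolute value. The third follows from (7).

The only unknown quantity on the left of (12) is $\int\phi\,d\nu_\lambda$. Measure $\nu_\lambda$ for the time $T-2t_0$, call the result $V$, and put

$$F_T(x)=\lambda(\chi)+\sum_{i\in I}w_ig_i+V .$$

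By (4) and (12), outside a negligible event,

$$F_T(x)-F(x)=2\|\nu_\lambda\|(T-2t_0)^{-1/2}\zeta+o(T^{-1/2}).$$

Here $\zeta$ is independent of the first three steps, and the remainder has a deterministic bound that does not involve $L$. The theorem now follows from (11) and Lemma 1. □

We can now compute the global minimax risk. Take the origin at the point of estimation, and put

$$\mathcal R_T=\lim_{L\to\infty}\ \inf\ \sup_{S\in\Theta(L,q,M)}\mathbf E_S\{F_T(0)-F(0)\}^2,$$

where the infimum is over all strategies. The limit exists by monotonicity, and the constant estimator $\frac12$ shows that $\mathcal R_T\le\frac14$.

**Theorem 4.** *Let $q>2$ and $M>0$.*

*(a) If $d\le2$, then $T\mathcal R_T\to M^{2/q}$ as $T\to\infty$.*

*(b) If $d\ge3$, then $\mathcal R_T=\frac14$ for every $T$.*

*(c) If only the control $u\equiv0$ is allowed, then $\mathcal R_T=\frac14$ for every $T$ and every $d$.*

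**Proof.** (a) The upper bound follows from Theorem 3 and (2).

For the lower bound, take a vector $v$ with positive coordinates and $|v|^q<M$. Let $f$ be the equal mixture of the normal densities with means $\pm v$ and covariance matrix $s^2$ times the identity. The corresponding trend $S$ is Lipschitz. The test function $\psi(y)=-y\cdot v/|v|$ shows that $\liminf_{s\to0}\Lambda(S)\ge|v|$. For small $s$ and $\delta$, and $L$ large enough, $U_\delta(S)\subset\Theta(L,q,M)$. Apply Theorem 1, and then let $s\to0$ and $|v|\to M^{1/q}$.

For (b) and (c), fix closed balls $D_0\subset\{\chi=0\}$ and $D_1\subset\{\chi=1\}$ that lie in $\{|y|^q<M\}$ and do not contain $x_0$. We construct trends $S_0$ and $S_1$ whose stationary laws concentrate on $D_0$ and $D_1$, while the total variation distance $a$ between the laws of the observations tends to zero. This is enough, because every estimator satisfies

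$$\max_{i=0,1}\mathbf E_{S_i}|F_T(0)-F_i(0)|\ge\tfrac12|F_1(0)-F_0(0)|\,(1-a).$$

(b) Let $f$ be a normal density with $\mathbf E|\xi|^q<M$, and let $S$ be its trend. Fix a strategy and a small $r>0$. The ball $D_i$ contains at least $cr^{-d}$ disjoint balls of radius $r$. Under $S$, the controlled process therefore spends an expected time of at most $CTr^d$ in one of them. Denote the centre of that ball by $z_i$.

Let $\beta\ge0$ be smooth, supported in the unit ball and equal to one on $\{|y|\le\frac12\}$. Put

$$\psi_i(y)=d\log(1/r)\,\beta\{(y-z_i)/r\},\qquad S_i=S+\nabla\psi_i .$$

The stationary density of $S_i$ is proportional to $f+f(e^{2\psi_i}-1)$. The second term is non-negative, is supported in $D_i$, and has mass at least $cr^d(r^{-2d}-1)$, which tends to infinity as $r\to0$. Hence $F_i(0)\to i$. Moreover $S_i\in\Theta(L,q,M)$, with $L$ depending on $r$ but not on the strategy.

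The Kullback–Leibler divergence between the laws of the observations under $S$ and $S_i$ equals

$$\tfrac12\mathbf E_S\int_0^T|\nabla\psi_i(X_t)|^2\,dt\le CTr^{d-2}\log^2(1/r).$$

For $d\ge3$ this tends to zero, uniformly over strategies. Pinsker's inequality gives $a\to0$.

(c) Take $S(y)=-\kappa(y-x_0)$. As $\kappa\to\infty$, the probability that the uncontrolled process reaches $D_0\cup D_1$ before time $T$ tends to zero. Put $S_i=S+\nabla\psi_i$, where $\psi_i$ is a multiple of a non-negative smooth bump supported in $D_i$. This does not change the law of the path before it reaches $D_i$, so $a\to0$ whatever the multiple. Given $\kappa$, a large enough multiple concentrates the stationary law on $D_i$ and makes its $q$th moment less than $M$. □

## 5. Concluding remarks

The proofs of Theorems 1–3 use no property of the orthant. They apply to $\mathbf P^*(A)$ for any Borel set $A$.

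In the scalar model with a known, positive, Lipschitz and continuously differentiable coefficient $\sigma$, the substitution $\int_0^ydv/\sigma(v)$ leads to (1). If our conditions are imposed on the transformed trend, the results hold with

$$\Lambda=2\int_{-\infty}^{\infty}\frac{F(y\wedge x)\{1-F(y\vee x)\}}{\sigma(y)}\,dy .$$

We have charged the observer for time only, and the forces used in Lemma 1 are very large. Theorem 1 and the impossibility results remain valid for bounded controls, but we have not determined the sharp bound in that case. We also do not know whether the strategy of Theorem 3 can be chosen independently of $L$, or whether that theorem extends to $1<q\le2$.

## Appendix

We prove Lemma 3. Put $n=2^J$. The lattice $\mathcal G$ has at most $dn^d$ edges $e=(e^-,e^+)$, each of length $2R/n$. By (3), the measurements $V_e$ of $\phi(e^+)-\phi(e^-)$ are independent and normal, with

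$$\operatorname{var}V_e\le16d\,R^2n^{d-2}/t_0 .$$

Let $Q=B_0\supset B_1\supset\dots\supset B_j=B$ be the dyadic cubes containing $B$. The cube $B_i$ has $n_i=n2^{-i}$ lattice points on each side, and $\pi_{B_{i-1}}$ is the average of $2^d$ translates of $\pi_{B_i}$.

Each translate is reached by shifting all the points through $n_i$ lattice steps, at most once in each coordinate direction. During one such shift an edge is crossed by at most $n_i$ points, each of mass $n_i^{-d}$. Hence

$$\pi_{B_i}-\pi_{B_{i-1}}=\sum_ec_i(e)(\delta_{e^+}-\delta_{e^-}),\qquad |c_i(e)|\le n_i^{1-d},$$

where $c_i$ vanishes outside the edges of $B_{i-1}$. There are at most $d(2n_i)^d$ such edges.

The estimator

$$\hat\phi_B=\sum_{i=1}^j\sum_ec_i(e)V_e$$

is normal and unbiased. For $i\le l$,

$$n^{d-2}\sum_e|c_i(e)c_l(e)|\le d\,2^d\,n^{d-2}\,n_i^{1-d}\,n_l=d\,2^d\,2^{i(d-1)-l}\le8\cdot2^{i-l},$$

where the last inequality uses $d\le2$. Therefore

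$$\operatorname{var}\hat\phi_B\le\frac{C'R^2}{t_0}\sum_{1\le i\le l\le j}2^{i-l}\le\frac{2C'jR^2}{t_0},$$

with an absolute constant $C'$. □
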